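\documentclass[a4paper,11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}

\newcommand{\ind}{{\bf 1}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}{Remark}

\begin{document}

\title{\bf The Optimal Rate of Approximation of Coverage Processes by
Superpositions of ON/OFF Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how accurately $n$ independent, stationary, Markovian ON/OFF sources can
approximate, on a bounded time interval, the exponential spectrally positive coverage
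processes of Makatis and Zazanis. The error is the Wasserstein distance for either the
uniform or the truncated Skorokhod metric. When the sources have the same ON rate as the
target, the worst case error over L\'evy measures with $\int \max(x,x^2)\,\nu(dx)\le 1$
is of exact order $n^{-2/3}(\log n)^{1/3}$. Arbitrary ON rates can save at most the
logarithmic factor. No nonzero target admits an error $o(1/n)$. The order $1/n$ is attained
when $\int \max(x^\alpha,x^2)\,\nu(dx)<\infty$ for some $\alpha<2/3$, and the threshold
$2/3$ cannot be raised.

\vspace{0.2in} \noindent {\small \textsc{Keywords:}}
\begin{minipage}[t]{4.2in}{\small \sc ON/OFF sources, Coverage process,
$M/M/\infty$ process, Rate of convergence, Strong approximation}
\end{minipage}
\end{abstract}

\section{Introduction}

We study the number of ON/OFF sources needed to reproduce the sample paths of a coverage
process to a given accuracy. The targets are the {\em Exponential Spectrally Positive
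Coverage} (ESPC) processes of Makatis and Zazanis \cite{MZ}. These are $M/M/\infty$
systems in which each customer carries a positive mark, and they belong to the class of
trawl processes (Barndorff-Nielsen \cite{BN}; see also Wolpert and Taqqu \cite{WT}).
Theorem 10 of \cite{MZ} gives conditions, including finite first and second moments of the
L\'evy measure $\nu$, under which the row sums of a triangular array of Markovian sources
with a common ON rate converge weakly to such a process. It gives no rate.

We find the best rate that any array can have, in the Wasserstein distances on path space
defined in Section \ref{sec:first}. Let $\cM_\alpha$ be the class of L\'evy measures with
$\int\max(x^\alpha,x^2)\,\nu(dx)\le1$. The case $\alpha=1$ is a normalized form of the
moment assumption of \cite{MZ}. For sources with the same ON rate as the target, the worst
case over $\cM_\alpha$ of the error of the best $n$ sources is of exact order
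\[
n^{-\frac{2}{3\alpha}}(\log n)^{1-\frac{2}{3\alpha}}\quad\mbox{if } \tfrac23<\alpha\le1,
\qquad\qquad n^{-1}\quad\mbox{if } 0<\alpha<\tfrac23
\]
(Theorem \ref{th:main}). Allowing arbitrary ON rates leaves these powers of $n$ unchanged.
The lower bound $c(\nu)/n$ holds for each nonzero target separately (Theorem \ref{th:first}).

The exponent $2/3$ can be explained as follows. Take as target an $M/M/\infty$ process with
load $m$, divided by $m$. If $n$ sources reproduce its jumps of size $1/m$, a typical
source is ON with probability at least about $m/n$. This reduces the variance by the
fraction $m/n$ and causes an error of order $\sqrt m/n$. Using jumps of other sizes instead
costs about $1/m$. The two errors balance when $m$ is of order $n^{2/3}$.

The closest earlier results concern Poisson and diffusion approximation. Barbour and Hall
\cite{BH} give matching upper and lower bounds for unweighted Bernoulli sums, and Chen and
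Xia \cite{CX} treat superpositions of point processes. Kurtz \cite{Kurtz} gives a Gaussian
coupling with logarithmic error for density dependent Markov chains, which include the
unmarked $M/M/\infty$ process. Wasserstein bounds for diffusion limits are obtained by
Besan\c con et al.\ \cite{BCDM}. The exponent $2/3$ also appears in Arak's solution
\cite{Arak} of a different problem, the approximation of a sum of $n$ independent,
identically distributed random variables by an infinitely divisible law. None of these works
optimizes over the intensities and rates of the sources, and we know of no earlier result on
that problem. Methods that we borrow are credited where they are used.

\section{Coverage processes, ON/OFF sources and a first lower bound} \label{sec:first}

Fix $\mu>0$. All processes are observed on $[0,1]$, since another time horizon amounts to
another value of $\mu$. Positive constants $c,C$ may change from line to line and, unless
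otherwise stated, depend only on $\mu$ and $\alpha$.

Let $\nu$ be a measure on $(0,\infty)$ with $\int x\,\nu(dx)<\infty$, and put
$\bar\nu(y):=\nu(y,\infty)$. Consider a Poisson process of {\em pulses} $(s,s',x)$, with
start $s$, end $s'>s$ and height $x$, whose mean measure is
$\mu^2e^{-\mu(s'-s)}\,ds\,ds'\,\nu(dx)$. Then
\[
X^\nu_t:=\sum x\,\ind(s\le t<s')
\]
is the ESPC process with rate $\mu$ whose marginal law has L\'evy measure $\nu$. The marked
starting times and the marked ending times each form a Poisson process with mean measure
$\mu\,dt\,\nu(dx)$. Summing the heights of the pulses that meet $[0,1]$ gives
\begin{equation}\label{crude}
\bE\|X^\nu\|\le(1+\mu)\int x\,\nu(dx),
\end{equation}
where $\|\cdot\|$ is the supremum norm. We write $\varepsilon_x$ for the unit mass at $x$.

\begin{definition}
A {\em source} is a process $r_j\xi_j(t)$, where $r_j>0$ is its intensity and $\xi_j$ is a
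stationary Markov chain on $\{0,1\}$. The chain leaves $0$ at the {\em OFF rate}
$\lambda_j>0$ and leaves $1$ at the {\em ON rate} $\mu_j>0$. We put
$p_j:=\lambda_j/(\lambda_j+\mu_j)$ and $q_j:=1-p_j$. The class $\cS_n^*$ consists of all sums
of at most $n$ independent sources. The class $\cS_n$ consists of those sums in which every
$\mu_j$ equals $\mu$, as in \cite{MZ}.
\end{definition}

Let $d(f,g):=\inf_\tau\max(\|\tau-{\rm id}\|,\|f-g\circ\tau\|)$ be the Skorokhod metric,
where $\tau$ ranges over the increasing homeomorphisms of $[0,1]$. Define
\[
\rho(S,X):=\inf\bE[d(S,X)\wedge1],\qquad W(S,X):=\inf\bE\|S-X\|,
\]
the infima being over all couplings. Both satisfy the triangle inequality, and
$\rho\le W$. The distance $\rho$ metrizes weak convergence in $\mathbb D[0,1]$. We prove lower
bounds for $\rho$ and upper bounds for $W$. Our statements about
\[
\cE_n(\nu):=\inf_{S\in\cS_n}{\rm dist}(S,X^\nu),\qquad
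\cE^*_n(\nu):=\inf_{S\in\cS^*_n}{\rm dist}(S,X^\nu)
\]
therefore hold with either distance in place of dist.

\begin{theorem}\label{th:first}
Let $\nu\ne0$. There is $c(\nu)>0$, depending only on $\nu$ and $\mu$, such that
$\rho(S,X^\nu)\ge c(\nu)/n$ whenever $S$ is a sum of at most $n$ independent c\`adl\`ag
processes with values in $\{0,r_j\}$ and no fixed times of discontinuity. In particular
$\cE_n^*(\nu)\ge c(\nu)/n$.
\end{theorem}

\begin{proof}
For a path $f$ let $J_k(f)$ be its $k$th largest upward jump, and let $J^-(f)$ be the size
of its largest downward jump. Missing jumps count as zero, and $J_0:=\infty$. For $k=0,1,2$
put
\[
A_k(y):=\{f:\ \max(J_{k+1}(f),J^-(f))\le y<J_k(f)\}.
\]
Let $P_k(y)$ and $Q_k(y)$ be the probabilities of $A_k(y)$ under $X^\nu$ and $S$. The
functionals $J_k$ and $J^-$ are $2$-Lipschitz for $d$, so
$\int_0^1|P_k-Q_k|\,dy\le4\rho(S,X^\nu)$. Fix $y_0\le1$ with $\bar\nu(y_0)>0$. There is then
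a $y\in[y_0/2,y_0]$ at which
\[
\sum_{k=0}^2|P_k-Q_k|\le\eta:=24\rho(S,X^\nu)/y_0 .
\]

With $u=\bar\nu(y)$ and $a=(1-e^{-\mu})u$ we have $P_k=e^{-\mu u-a}a^k/k!$. Hence
$P_1^2=2P_0P_2$, and $P_1$ is bounded below by a positive constant depending on $\nu$ and
$\mu$.

Almost surely no two summands of $S$ jump together. For those with $r_j>y$, let $a_j$ be the
probability of no jump and $b_j$ the probability of exactly one jump, directed upward. A
summand cannot jump up twice without jumping down. Therefore $Q_k$ is the coefficient of $z^k$
in $\prod_j(a_j+b_jz)$, and by the Cauchy--Schwarz inequality
\[
2\eta\ \ge\ Q_1^2-2Q_0Q_2\ =\ \sum_j\Big(b_j\prod_{i\ne j}a_i\Big)^2\ \ge\ \frac{Q_1^2}{n}.
\]
Since $Q_1\ge P_1-\eta$, this gives $\eta\ge P_1^2/(8n)$.
\end{proof}

\section{Lower bounds for the $M/M/\infty$ process under heavy load}

In this section $N:=X^{m\varepsilon_1}$ is the $M/M/\infty$ process with load $m$, and
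$0<\delta\le1/m$. For use in Example \ref{ex:fixed} we allow a {\em background} $B$. This is
a c\`adl\`ag process, independent of $N$, with values in $b\bZ$ for some integer
$b\ge2\pi\sqrt m$, such that $\bP(B\equiv0)\ge\kappa>0$. The main case is $B=0$, $\kappa=1$.
Constants in this section may depend on $\kappa$.

We write the approximating process as $\delta S$, where $S=a+\sum_jr_j\xi_j$ and $a\in\bR$.
For a given coupling we put
\[
\Delta:=\delta^{-1}d\big(\delta S,\delta(N+B)\big).
\]
Since $m\le1/\delta$, the inequality $\rho(\delta S,\delta(N+B))<\delta t$ implies that
$\bE(\Delta\wedge m)<t$ for some coupling. Finally, set
\[
v_j:=p_jq_jr_j^2,\qquad h_j:=1-e^{-(\lambda_j+\mu_j)/2},\qquad h:=1-e^{-\mu/2}.
\]
The following lemma extracts second moment information from closeness in $\rho$.

\begin{lemma}\label{le:vario}
Suppose that $3/2\le R\le\log m$ and $\bE(\Delta\wedge m)\le\kappa R/100$. If $m$ is
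sufficiently large in terms of $\mu$ and $\kappa$, then
\begin{equation}\label{vario}
\Big|\sum_{r_j\le R}v_jh_j^k-mh^k\Big|\le CR\sqrt m,\qquad k=1,2 .
\end{equation}
\end{lemma}

\begin{proof}
Choose a multiple $\theta$ of $2\pi/b$ in $[m^{-1/2},2m^{-1/2}]$, so that $e^{i\theta B}\equiv1$.
Let $t\in\{\frac12,1\}$. We compare the characteristic functions of $S_t-S_0$ and $N_t-N_0$
at $\theta$.

The number of arrivals of $N$ within distance $u/m$ of $t$ is, as a function of $u$, a Poisson
process $\Pi_u$ of rate $2\mu$. The same is true of the departures. The process
$\exp(\Pi_u-4\mu u)$ is a supermartingale, so $\sup_u(\Pi_u-4\mu u)$ has mean at most $1$.
Hence, for all $u$, $N$ has at most $8\mu u+\Xi$ jumps within distance $u/m$ of $t$, where
$\Xi\ge0$ and $\bE\,\Xi\le2$. There is a time change $\tau$ with
$\|\tau-{\rm id}\|\le(\Delta+1)/m$ and $\|S-(N+B)\circ\tau\|\le\Delta+1$. It follows that
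\[
\big|e^{i\theta(S_t-S_0)}-e^{i\theta(N_t-N_0)}\big|\le
\min\big(2,\,C\theta(1+\Delta+\Xi)\big)\le C\theta\,(1+\Delta\wedge m+\Xi).
\]
Taking expectations,
\begin{equation}\label{cf}
\Big|\prod_j(1-x_j)-\exp\big\{-2m(1-e^{-\mu t})(1-\cos\theta)\big\}\Big|\le\frac{CR}{\sqrt m},
\end{equation}
where
\[
x_j:=\bP(\xi_j(t)\ne\xi_j(0))(1-\cos\theta r_j)
=2p_jq_j\big(1-e^{-(\lambda_j+\mu_j)t}\big)(1-\cos\theta r_j).
\]

Call source $j$ {\em large} if $r_j>R$. Let $s_j$ be the probability that it switches during
$[0,1]$, and let $z_j:={\rm dist}(r_j,b\bZ)$. Almost surely no two sources switch together,
and every jump of $N+B$ lies in $\{\pm1\}\cup b\bZ$. Also $r_j-1\ge r_j/3$ for a large source.
Thus a switch of a large source forces $\Delta\ge z_j/6$, and on $\{B\equiv0\}$ it forces
$\Delta>R/6$. By Markov's inequality, no large source switches with probability at least
$\kappa-6\kappa/100\ge\kappa/2$. By independence, $j$ is then the only large source to switch
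with probability at least $s_j\kappa/2$. These events are disjoint, so
\[
\sum_{r_j>R}x_j\le\theta\sum_{r_j>R}s_j(z_j\wedge6m)
\le\frac{12\theta}{\kappa}\,\bE(\Delta\wedge m)\le\theta R .
\]
We may therefore delete the large sources from (\ref{cf}).

For the remaining sources $x_j\le\theta^2R^2$, and uniformly in $j$
\[
-\log(1-x_j)=\theta^2v_j\big(1-e^{-(\lambda_j+\mu_j)t}\big)\big(1+O(R^2/m)\big).
\]
The exponential in (\ref{cf}) is at least $e^{-4}$. Taking logarithms gives
\[
\sum_{r_j\le R}v_j\big(1-e^{-(\lambda_j+\mu_j)t}\big)=m(1-e^{-\mu t})+O(R\sqrt m).
\]
For $t=\frac12$ this is (\ref{vario}) with $k=1$. The case $k=2$ follows from $t=1$, because
$1-e^{-(\lambda_j+\mu_j)}=2h_j-h_j^2$.
\end{proof}

\subsection{Sources with arbitrary ON rates}

\begin{proposition}\label{prop:free}
There is $K=K(\mu,\kappa)$ such that, if $m\ge Kn^{2/3}$, then
\[
\rho\big(\delta S,\delta(N+B)\big)\ge\kappa\delta/100\qquad\mbox{for all } S\in\cS_n^*.
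\]
\end{proposition}

\begin{proof}
Suppose that $\bE(\Delta\wedge m)\le\kappa/100$ for some coupling and that $m$ is large. We
show that $m^{3/2}\le Cn$. Let $\sum'$ denote summation over the sources with $r_j\le3/2$.
Their total mean and variance are $A:=\sum'p_jr_j$ and $V:=\sum'v_j\le\frac32A$. By Lemma
\ref{le:vario} with $R=3/2$,
\begin{equation}\label{Vlow}
0\le{\sum}'v_j(1-h_j/h)^2=V-m+O(\sqrt m).
\end{equation}

Time changes fix the origin, so $|S_0-N_0-B_0|\le\Delta$. We use this in two ways. First,
$\bP(N_0\le m+2\sqrt m,\,B\equiv0)\ge3\kappa/4$, and hence
$\bP(S_0\le m+3\sqrt m)\ge\kappa/2$. All sources are nonnegative, so Chebyshev's inequality
gives $A\le m+3\sqrt m+\sqrt{2V/\kappa}$. Since $V\le\frac32A$, it follows that
\begin{equation}\label{Aup}
A\le m+C\sqrt m .
\end{equation}
Second, $N_0+B_0$ is an integer, so $|\bE e^{2\pi iS_0}|\ge1-2\pi/100\ge\frac12$. With
$\langle r\rangle:={\rm dist}(r,\bZ)$ we obtain
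\[
\tfrac14\le\prod_j(1-4p_jq_j\sin^2\pi r_j)\le\exp\Big(-16\sum_jp_jq_j\langle r_j\rangle^2\Big),
\]
and thus $\sum_jp_jq_j\langle r_j\rangle^2\le1$.

Now write
\[
A-V={\sum}'p_j^2r_j+{\sum}'p_jq_jr_j(1-r_j).
\]
In the second sum only terms with $1<r_j\le3/2$ are negative, and for these
$r_j-1=\langle r_j\rangle$. By the Cauchy--Schwarz inequality that sum is at least $-\sqrt V$.
In the first sum $p_j^2r_j\ge\frac{8}{27}v_j^2$. Hence, by (\ref{Vlow}) and (\ref{Aup}),
\[
\frac{8V^2}{27n}\le A-V+\sqrt V\le C\sqrt m .
\]
Since $V\ge m/2$ by (\ref{Vlow}), we conclude that $m^{3/2}\le Cn$.
\end{proof}

\subsection{Sources with a common ON rate}

When all ON rates equal $\mu$ the bound improves by a logarithm, and it survives the addition
of any constant. The last step of the proof is an increment argument of the type introduced by
Erd\H os and R\'enyi \cite{ER}.

\begin{proposition}\label{prop:common}
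There is $K=K(\mu)$ such that, if $m\ge K$ and $m^{3/2}\ge Kn\log m$, then
\[
\rho\big(\delta(a+S),\delta N\big)\ge\frac{\delta\log m}{100}
\qquad\mbox{for all } S\in\cS_n,\ a\in\bR.
\]
\end{proposition}

\begin{proof}
Put $\ell:=\log m$, absorb $a$ into $S$, and suppose that $\bE(\Delta\wedge m)\le\ell/100$. We
will choose first a large constant $\Lambda=\Lambda(\mu)$ and then $K$. The terms $o(1)$ below
refer to $m\to\infty$ and are uniform in the sources.

\paragraph{Part 1. Many sources have large intensity.}
Here $\lambda_j+\mu=\mu/q_j\ge\mu(1+p_j)$, so $h_j\ge h+cp_j$. Lemma \ref{le:vario} with $B=0$,
$\kappa=1$ and $R=\ell$ gives
\[
\sum_{r_j\le\ell}v_jp_j\le C\sum_{r_j\le\ell}v_jh_j(h_j-h)\le C\ell\sqrt m,
\qquad \sum_{r_j\le\ell}v_j\ge mh-C\ell\sqrt m .
\]
The sources with $p_j>\frac12$ therefore contribute only $O(\ell\sqrt m)$ to the last sum. Those
with $r_j\le\Lambda$ satisfy $v_j\le\Lambda^2p_j$, so
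\[
\Big(\sum_{r_j\le\Lambda}v_j\Big)^2\le n\Lambda^2\sum_{r_j\le\Lambda}v_jp_j\le C\Lambda^2m^2/K .
\]
For $K$ large, the sources with $p_j\le\frac12$ and $\Lambda<r_j\le\ell$ thus have
$\sum v_j\ge mh/2$.

Take $\Lambda>16/h$. For some $r=2^i\Lambda\le\ell$ with $i\ge0$, those of these sources with
$r<r_j\le2r$ satisfy $\sum p_j\ge m/r^3$. Otherwise we would have
$\sum v_j\le\sum_{i\ge0}4m/(2^i\Lambda)<mh/2$. Select from them a set $J$ with
\[
m/r^3\ \le\ u:=\sum_{j\in J}p_j\ \le\ 2m/r^3 .
\]

\paragraph{Part 2. The superposition has a large increment.}
Consider $\lfloor m/\ell\rfloor$ consecutive windows of length $w:=\ell/m$, starting at $0$, and
put $k:=\lfloor\ell/(16\log r)\rfloor$. Call a window {\em good} if the sources of $J$ that are
OFF at its start remain OFF throughout it, while at least $k$ of those that are ON at its start
are OFF at its end.

Condition on the past at the start of a window, and suppose that at least $u/2$ sources of $J$
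are ON. Since $\lambda_j\le2\mu p_j$ on $J$, the first requirement has probability at least
\[
e^{-2\mu uw}\ge e^{-4\mu\ell/r^3}\ge m^{-1/4}
\]
when $\Lambda$ is large. Each ON source is OFF at the end with probability
$q_j(1-e^{-(\lambda_j+\mu)w})\ge\mu w/4$. Form $k$ disjoint groups of at least $u/(4k)$ ON
sources. Since $k\le\ell$, a given group contains a source that is OFF at the end with
probability at least
\[
1-e^{-\mu wu/(16k)}\ge1-e^{-\mu/(16r^3)}\ge r^{-4},
\]
again for large $\Lambda$. The second requirement therefore has probability at least
$r^{-4k}\ge m^{-1/4}$. By independence, the window is good with conditional probability at
least $m^{-1/2}$.

At a fixed time, fewer than $u/2$ sources of $J$ are ON with probability at most $e^{-u/8}$, by
Chernoff's bound. Also $u\ge m/\ell^3$. Hence the probability that no window is good is at most
\[
(1-m^{-1/2})^{\lfloor m/\ell\rfloor}+me^{-u/8}=o(1).
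\]
The first good window depends only on the sources in $J$. The other sources are independent of
these and have symmetric increments. Thus, with probability at least $\frac12-o(1)$, the process
$S$ decreases across some window by at least
\begin{equation}\label{drop}
kr\ \ge\ \frac{\Lambda}{32\log\Lambda}\,\ell .
\end{equation}

\paragraph{Part 3. The target has no such increment.}
The number of arrivals of $N$ in a window is Poisson with mean $\mu\ell$. It exceeds
$(2\mu+2)\ell$ with probability at most $m^{-2}$, and the same holds for departures. Any interval
of length $3w$ is covered by four windows, if we continue the windows up to time $1$. So with
probability $1-o(1)$ every such interval contains at most $16(\mu+1)\ell$ jumps of $N$.

With probability at least $0.99$ we have $\Delta<\ell$. In that case some time change satisfies
$\|\tau-{\rm id}\|\le w$ and $\|S-N\circ\tau\|\le\ell$. Thus, with probability at least
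$0.99-o(1)$, the increment of $S$ across every window is at most $(16\mu+18)\ell$ in absolute
value. This contradicts (\ref{drop}) once $\Lambda/(32\log\Lambda)>16\mu+18$.
\end{proof}

\section{Triangular arrays of ON/OFF sources and the optimal rate}

The upper bound treats large and small pulses separately. For the large ones we couple two birth
and death processes. This is a standard device in point process approximation; see Schuhmacher
and Stucki \cite{SS} and the Papangelou intensity bound of Decreusefond and Vasseur \cite{DV}.
We match arrivals by the rank of their heights, so that a pulse whose source is busy is served by
a source of nearly the same intensity.

\begin{lemma}\label{le:queue}
If $\nu$ is finite and $S=\sum_jr_j\xi_j\in\cS_n$, then
\[
W(S,X^\nu)\le(1+\mu)\int_0^\infty\Big\{\Big|\bar\nu(y)-\sum_{r_j>y}p_j\Big|
+\Big(\sum_{r_j>y}p_j^3/q_j\Big)^{1/2}\Big\}\,dy .
\]
\end{lemma}

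\begin{proof}
Let $g(u):=\inf\{y>0:\bar\nu(y)\le u\}$, so that
\begin{equation}\label{quantile}
g(u)>y\iff u<\bar\nu(y).
\end{equation}
Start both systems at time $-T$ in independent stationary states. Drive them by one Poisson
process of points $(s,u,l)$ on $(-T,\infty)\times(0,\infty)^2$ with mean measure
$\mu^2e^{-\mu l}\,ds\,du\,dl$. In the coverage process, such a point starts a pulse of height
$g(u)$ and duration $l$ at time $s$. Pulses of height zero are ignored.

For the superposition, list the sources that are OFF just before $s$ in decreasing order of
intensity. Assign to them consecutive intervals of lengths $p_j/q_j=\lambda_j/\mu$, beginning at
$0$. If $u$ lies in the interval of source $j$, switch that source ON for the duration $l$ and
put $g_s(u):=r_j$. If $u$ lies in no interval, put $g_s(u):=0$. Every OFF source is switched ON
at rate $\lambda_j$, whatever the states of the others. Hence both systems have the required
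laws.

The functions $g$ and $g_s$ are nonincreasing, so
\[
\int_0^\infty|g(u)-g_s(u)|\,du=\int_0^\infty\Big|\bar\nu(y)
-\sum_{r_j>y}\frac{p_j}{q_j}\big(1-\xi_j(s-)\big)\Big|\,dy .
\]
The last sum has mean $\sum_{r_j>y}p_j$ and variance $\sum_{r_j>y}p_j^3/q_j$. The expectation of
the right hand side is therefore at most the integral in the statement.

Apart from the pulses and ON periods present at time $-T$, the norm $\|S-X^\nu\|$ is at most the
sum of $|g(u)-g_s(u)|$ over the points with $s\le1$ and $s+l>0$. Take expectations by the
compensation formula, noting that $\int_{-\infty}^1\mu e^{-\mu\max(-s,0)}ds=1+\mu$. The expected
contribution of the initial states tends to zero as $T\to\infty$.
\end{proof}

The small pulses will be replaced by pulses of a single height. This is justified by the
following result, whose proof is given in the Appendix.

\begin{proposition}\label{prop:gauss}
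Let $M\ge2$, and let $\nu,\nu'$ be finite measures on $(0,1]$ with
$\int x^2\nu(dx)=\int x^2\nu'(dx)\le M$. Then
\[
W\big(X^\nu-\bE X^\nu_0,\ X^{\nu'}-\bE X^{\nu'}_0\big)\le C\log M .
\]
\end{proposition}

\begin{theorem}[Optimal rate]\label{th:main}
Let $0<\alpha\le1$ and $\cM_\alpha:=\{\nu:\int\max(x^\alpha,x^2)\,\nu(dx)\le1\}$. The following
hold for all $n\ge2$ and for either of the distances $\rho$ and $W$.
\begin{itemize}
\item[(a)] If $\alpha>2/3$, then
\[
c\,n^{-\frac2{3\alpha}}(\log n)^{1-\frac2{3\alpha}}\ \le\ \sup_{\nu\in\cM_\alpha}\cE_n(\nu)\ \le\
C\,n^{-\frac2{3\alpha}}(\log n)^{1-\frac2{3\alpha}},
\]
and $\sup_{\nu\in\cM_\alpha}\cE^*_n(\nu)\ge c\,n^{-2/(3\alpha)}$.
\item[(b)] If $\alpha<2/3$, then
$c/n\le\sup_{\cM_\alpha}\cE_n^*(\nu)\le\sup_{\cM_\alpha}\cE_n(\nu)\le C/n$.
\item[(c)] If $\alpha=2/3$, the inequalities in (b) hold with $C(\log n)^2/n$ in place of $C/n$.
\end{itemize}
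\end{theorem}

\begin{proof}
We first prove the lower bounds and then construct the arrays in two steps.

\paragraph{Part 1. Lower bounds.}
For (b) and (c) apply Theorem \ref{th:first} to $\nu=\varepsilon_1$. For (a) take
$\nu=m\varepsilon_\delta$ with $\delta=m^{-1/\alpha}\le1/m$. Then $\nu\in\cM_\alpha$ and
$X^\nu=\delta N$. Apply Proposition \ref{prop:common} with $m$ a large constant multiple of
$(n\log n)^{2/3}$, and Proposition \ref{prop:free} with $B=0$ and $m=Kn^{2/3}$.

\paragraph{Part 2. Replacement of the small pulses.}
The classes $\cM_\alpha$ increase with $\alpha$, so we may assume that $\alpha\ge1/2$. By
(\ref{crude}) we may also assume that $\nu$ is finite and that $n$ is large. It suffices to
construct an approximation with $2n$ sources. Put
\[
M:=(n\log n)^{2/3},\qquad\delta:=M^{-1/\alpha}.
\]
Let $\nu_0$ be the restriction of $\nu$ to $(0,\delta]$, and define
\[
m_0:=\int(x/\delta)^2\,\nu_0(dx),\qquad \nu':=\nu-\nu_0+m_0\varepsilon_\delta,\qquad
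a:=\int x\,\nu_0(dx)-m_0\delta .
\]
Then $0\le a\le1$ and $m_0\delta^\alpha\le\int x^\alpha\nu_0(dx)$. Hence $m_0\le M$ and
$\nu'\in\cM_\alpha$. Since $\nu'$ is carried by $[\delta,\infty)$, we also have
\begin{equation}\label{tail}
\bar\nu'(y)\le\min(M,y^{-\alpha},y^{-2}).
\end{equation}
Proposition \ref{prop:gauss}, applied to $\nu_0$ and $m_0\varepsilon_\delta$ after dividing the
heights by $\delta$, gives
\begin{equation}\label{step1}
W(X^\nu,a+X^{\nu'})\le C\delta\log M .
\end{equation}

If $a>0$, we approximate this constant by $n$ sources of intensity $a/n$, ON rate $\mu$ and a
common OFF rate $\lambda$. With $q=\mu/(\lambda+\mu)$, the probability that two of them are ever
OFF together during $[0,1]$ is at most $n^2q^2+n^2\mu q$. For large $\lambda$ the sum of these
sources is therefore within $2/n$ of $a$ in the distance $W$.

\paragraph{Part 3. Allocation of the remaining sources.}
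Put $\beta:=\frac14+\frac1{2\alpha}\in[\frac34,\frac54]$. Let $w(u):=u^{3/4}$ for $u\le1$ and
$w(u):=u^\beta$ for $u>1$. Define $\Gamma$ and $0=u_0<\dots<u_n=M$ by
\[
\Gamma:=\int_0^M\frac{du}{w(u)},\qquad\int_0^{u_j}\frac{du}{w(u)}=\frac{j\Gamma}{n}.
\]
Let $g$ be the function in (\ref{quantile}) for the measure $\nu'$. Source $j$ has ON rate $\mu$
and
\[
p_j:=u_j-u_{j-1},\qquad r_j:=g(u_j).
\]
It is omitted if $r_j=0$. Since $w$ is increasing, $p_j\le w(u_j)\Gamma/n$. Moreover
$w(M)\Gamma\le CM^{5/4}\log M=o(n)$, so every $p_j\le\frac12$.

Fix $y$ with $u:=\bar\nu'(y)>0$, and let $k$ be the last index with $u_k<u$. By (\ref{quantile}),
the sources with $r_j>y$ are those with $j\le k$. Hence
\[
0\le u-\sum_{r_j>y}p_j=u-u_k\le\frac{w(u)\Gamma}{n},\qquad
\sum_{r_j>y}\frac{p_j^3}{q_j}\le2u\Big(\frac{w(u)\Gamma}{n}\Big)^2 .
\]
The integrand in Lemma \ref{le:queue} is thus at most $(\Gamma/n)\,w(u)(1+\sqrt{2u})$, and it
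vanishes if $u=0$. By (\ref{tail}), the integral of $w(u)(1+\sqrt{2u})$ over $y>1$ is bounded. Its
integral over $y\le1$ is at most three times
\[
\int_0^1\min(M,y^{-\alpha})^{\beta+1/2}\,dy=M^{1-\beta}+\frac1\alpha\int_1^Mu^{-\beta}\,du\le3\Gamma .
\]
So these sources approximate $X^{\nu'}$ to within $C\Gamma^2/n$. Together with (\ref{step1}) this
gives, for the distance $W$,
\[
\cE_{2n}(\nu)\le C\Big(M^{-1/\alpha}\log M+\frac{\Gamma^2}{n}\Big).
\]
The first term is of order $n^{-2/(3\alpha)}(\log n)^{1-2/(3\alpha)}$. If $\alpha>2/3$ then
$\Gamma^2\le CM^{3/2-1/\alpha}$, and the second term is at most of the same order. If $\alpha=2/3$
then $\Gamma\le C\log n$, and if $\alpha<2/3$ then $\Gamma\le C$. This proves the three upper
bounds.
\end{proof}

\begin{remark}
The lower bounds apply to all arrays, including those that satisfy Assumptions A.1--A.6 of
\cite{MZ}. The arrays constructed above may contain sources that are almost always ON, and so need
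not satisfy A.1. We do not claim that the upper bounds can be attained under that restriction.
\end{remark}

\begin{remark}
By Proposition \ref{prop:common}, the order in (a) is unchanged if an arbitrary constant may be
added to the superposition in $\cS_n$. Three questions are left open: the power of the logarithm
at $\alpha=2/3$, whether the logarithm in (a) is needed for $\cS^*_n$, and the rate when arbitrary
ON rates and a negative additive constant are both allowed.
\end{remark}

\section{Further examples}

The measures used in Part 1 of the last proof depend on $n$. Our first example shows that the power
$n^{-2/(3\alpha)}$ cannot be improved even for a fixed limit process.

\begin{example}\label{ex:fixed}
Let $2/3<\alpha\le1$ and let $\eta_n\downarrow0$. We construct $\nu\in\cM_\alpha$ such that
\[
\cE_n^*(\nu)\ge\eta_n\,n^{-2/(3\alpha)}\qquad\mbox{for infinitely many } n.
\]
The measure is $\nu=\sum_{k\ge1}m_k\varepsilon_{\delta_k}$. Start with $\delta_0=1$ and
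$w_1=\frac12$. At stage $k$ put $\kappa_k:=\exp(-(1+\mu)\sum_{i<k}m_i)$, and let $K_k\ge1$ be the
corresponding constant of Proposition \ref{prop:free}. For an integer $n_k>n_{k-1}$, let
$m_k:=K_kn_k^{2/3}$, and let $\delta_k$ be the largest integer power of $2$ with
$m_k\delta_k^\alpha\le w_k$. Then
\[
\tfrac12(w_k/K_k)^{1/\alpha}\,n_k^{-2/(3\alpha)}\le\delta_k\le1/m_k .
\]
We can therefore choose $n_k$ so large that
\[
\delta_{k-1}/\delta_k\ge2\pi\sqrt{m_k},\qquad
\kappa_k\delta_k/200\ge\eta_{n_k}n_k^{-2/(3\alpha)} .
\]
Finally set $w_{k+1}:=\min\{w_k/2,\ \kappa_k\delta_k/(400(1+\mu))\}$.

Since $\sum w_k\le1$, we have $\nu\in\cM_\alpha$. The pulses of heights $\delta_1,\dots,\delta_{k-1}$,
divided by $\delta_k$, form a background with $b=\delta_{k-1}/\delta_k$ and $\kappa=\kappa_k$. By
Proposition \ref{prop:free}, the process formed by the first $k$ atoms is at $\rho$-distance at least
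$\kappa_k\delta_k/100$ from $\cS^*_{n_k}$. By (\ref{crude}), the later atoms change this distance by at
most $2(1+\mu)w_{k+1}\le\kappa_k\delta_k/200$. This proves the claim.
\end{example}

\begin{example}
Suppose that $\nu\ne0$ and $\int\max(x^\alpha,x^2)\,\nu(dx)<\infty$ for some $\alpha<2/3$. Multiplying
the heights by a small constant brings $\nu$ into $\cM_\alpha$. By Theorems \ref{th:first} and
\ref{th:main}, both $\cE_n(\nu)$ and $\cE^*_n(\nu)$ are then of exact order $1/n$. This covers all
compound Poisson marginals with positive jumps and finite variance, all Gamma marginals, and the
measures proportional to $x^{-1}\ind(0<x\le1)\,dx$ from the Appendix of \cite{MZ}.
\end{example}

\begin{example}
The barrier of Theorem \ref{th:first} need not be visible at a single time. If
$\nu(dx)=x^{-1}e^{-x}dx$, then $X_0^\nu$ is standard exponential. Its binary digits are independent
(see Marsaglia \cite{Marsaglia}), so $X^\nu_0=\sum_{k\in\bZ}2^k\xi_k$ with independent Bernoulli
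variables $\xi_k$. Keep the $n$ digits just below the index $\lceil\log_2n\rceil$. The expected error is
at most $2n2^{-n}+(n+1)e^{-n}$. Thus $n$ sources can match the marginal law with exponentially small
error, while the optimal error for the process is of order $1/n$.
\end{example}

\appendix
\section{Appendix}

We prove Proposition \ref{prop:gauss} by adapting the dyadic method of Koml\'os, Major and Tusn\'ady
\cite{KMT} to marked pulses.

\subsection{Two bounds for sums of bounded random variables}

We use the following theorem of Zaitsev \cite{Zaitsev}, which extends results of Rio \cite{Rio}.
{\em There are absolute constants $c_0,C_0>0$ such that any finite sum $Y$ of independent, centered
real random variables bounded by $1$ in absolute value can be coupled with a centered normal variable
$Z$ of the same variance so that $\bE\exp(c_0|Y-Z|)\le C_0$.}

Call a random variable {\em tame} if it is a finite sum of independent variables, each of which either
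takes values in $[0,1]$ or is compound Poisson with jumps in $[0,1]$. For $Y$ with distribution
function $F$, its {\em normal score} is
\[
G:=\Phi^{-1}\big(F(Y-)+\Upsilon\,(F(Y)-F(Y-))\big),
\]
where $\Phi$ is the standard normal distribution function and $\Upsilon$ is an independent uniform
variable on $(0,1)$. The variable $G$ is standard normal.

\begin{lemma}\label{le:tame}
If $Y$ is tame, with variance $V$ and normal score $G$, then
\begin{eqnarray}
\bE\exp\big(c_0|Y-\bE Y-\sqrt VG|\big)&\le&C_0,\label{T1}\\
\bE\exp\big((\sqrt Y-\sqrt{\bE Y})^2/8\big)&\le&3.\label{T2}
\end{eqnarray}
\end{lemma}

\begin{proof}
The monotone coupling minimizes every convex cost of the difference. This gives (\ref{T1}) when there
is no compound Poisson part. In general, approximate that part by compound binomial sums. The means
and variances converge, the quantile functions converge almost everywhere, and Fatou's lemma applies.

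For $|t|\le1$ we have $\bE e^{t(Y-\bE Y)}\le\exp\{(e^t-1-t)\bE Y\}\le e^{t^2\bE Y}$. Let $s>0$ and
$a:=\max(s,\sqrt{\bE Y})$. The inequality $|\sqrt Y-\sqrt{\bE Y}|\ge s$ implies $|Y-\bE Y|\ge sa$.
Taking $t=\pm s/(2a)$ shows that its probability is at most $2e^{-s^2/4}$. Integration gives
(\ref{T2}).
\end{proof}

\subsection{Proof of Proposition \ref{prop:gauss}}

Write $X=X^\nu$, $\bar X=X-\bE X_0$, $v=\int x^2\nu(dx)$ and $L=\lceil\log_2M\rceil$. Let $\mathcal T$ be
the set of multiples of $2^{-L}$ in $[0,1]$. We will construct a centered Gaussian vector
$(Z_t)_{t\in\mathcal T}$ with covariance $ve^{-\mu|t-s|}$ such that
\begin{equation}\label{grid}
\bE\max_{t\in\mathcal T}|\bar X_t-Z_t|\le CL .
\end{equation}

\paragraph{Part 1. Dyadic decomposition.}
For a dyadic interval $I=(a,b]\subset(0,1]$, let $U_I$ be the total height of the pulses that start in
$I$ and end after $b$. Let $D_I$ be the total height of those that start by time $a$ and end in $I$. Then
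$X_b-X_a=U_I-D_I$. If $T$ is the total height of the pulses that start by time $0$ and end after time
$1$, then $X_0=T+D_{(0,1]}$.

Partition $\bR$ into $(-\infty,0]$, $(1,\infty)$ and the dyadic intervals of length $2^{-k}$. For each
pulse whose start and end lie in different cells, record its height and these two cells. Let $\cF_k$ be
the $\sigma$-field generated by this record. The mean measure of the pulses has a product form. Hence,
given $\cF_k$, the starts and ends of the recorded pulses are all independent, with densities
proportional to $e^{\mu s}$ and $e^{-\mu s'}$ on their cells. The unrecorded pulses form an independent
Poisson process.

Let $I$ have length $2^{-k}$, where $k<L$, with left half $I_0$ and right half $I_1$. Let $U'_I$ be the part
of $U_I$ that starts in $I_0$, and $D'_I$ the part of $D_I$ that ends in $I_1$. Let $N_I$ be the total
height of the pulses that start in $I_0$ and end in $I_1$. With $\omega:=1/(1+e^{\mu2^{-k-1}})$, define
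three {\em innovations}
\[
Y^1_I:=U'_I-\omega U_I,\qquad Y^2_I:=D'_I-\omega D_I,\qquad Y^3_I:=N_I-\bE N_I .
\]
The innovations of level $k$ are $\cF_{k+1}$-measurable. Given $\cF_k$, they are independent, centered
tame variables. Denoting centering by a bar, we have
\begin{equation}\label{rec}
\begin{array}{ll}
\bar U_{I_0}=\omega\bar U_I+Y^1_I+Y^3_I,\qquad&\bar U_{I_1}=(1-\omega)\bar U_I-Y^1_I,\\[3pt]
\bar D_{I_1}=\omega\bar D_I+Y^2_I+Y^3_I,&\bar D_{I_0}=(1-\omega)\bar D_I-Y^2_I .
\end{array}
\end{equation}
Both $\omega$ and $1-\omega$ are at most $\vartheta:=1/(1+e^{-\mu/2})<1$. We regard the independent
variables $\bar T,\bar U_{(0,1]},\bar D_{(0,1]}$ as the innovations of level $-1$, with $\cF_{-1}$ trivial.

\paragraph{Part 2. The Gaussian vector.}
For an innovation $Y$ of level $k$, let $V$ be its conditional variance given $\cF_k$, and let
$\sigma^2:=\bE V$. Let $G$ be its normal score, computed from its conditional distribution with a new
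uniform variable. The scores of each level are independent standard normal variables, even conditionally on
$\cF_k$ and all earlier scores. So all the scores are independent.

By (\ref{rec}), each $\bar X_t$ with $t\in\mathcal T$ is a fixed linear combination of the innovations.
Define $Z_t$ by replacing every $Y$ by $\sigma G$ in this combination. The innovations are uncorrelated and
have variances $\sigma^2$. Hence $Z$ has the same covariance as $X$, namely $ve^{-\mu|t-s|}$.

Fix $t\in\mathcal T$ with $t<1$. Let $I^k=(a,b]$ be the interval of level $k$ with $a\le t<b$. Then $(0,t]$
is the disjoint union of the left halves of some of $I^0,\dots,I^{L-1}$. Let $\epsilon_k$ be the sum of
$|Y-\sigma G|$ over the three innovations of $I^k$, and let $\epsilon_{-1}$ be the same sum at level $-1$.
Let $\eta_{k+1}$ be the largest error caused by the replacement in $\bar U$ or $\bar D$ on either half of
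$I^k$, and put $\eta_0:=\epsilon_{-1}$. By (\ref{rec}), $\eta_{k+1}\le\vartheta\eta_k+\epsilon_k$. Therefore
\begin{equation}\label{branch}
|\bar X_t-Z_t|\le\epsilon_{-1}+2\sum_{k=1}^L\eta_k\le C\sum_{k=-1}^{L-1}\epsilon_k .
\end{equation}
For $t=1$ the error is at most $\epsilon_{-1}$.

\paragraph{Part 3. Exponential moments along a branch.}
For each of the $3L+3$ innovations in (\ref{branch}),
\[
|Y-\sigma G|\le|Y-\sqrt VG|+G^2+(\sqrt V-\sigma)^2 .
\]
We show that each of the three resulting sums $\Sigma$ satisfies $\bE e^{c\Sigma}\le C^L$. For the first this
follows from (\ref{T1}) by successive conditioning. For the second it follows from the independence of the
scores.

In the third sum, the terms from $Y^3$ and from level $-1$ vanish. For $Y^1_{I^k}$ we have
$V=\omega(1-\omega)Q_k$, where $Q_k$ is the sum of the squared heights of the pulses counted in $U_{I^k}$.
Hence $|\sqrt V-\sigma|\le z_k:=|\sqrt{Q_k}-\sqrt{\bE Q_k}|$. Given $\cF_k$, the variable $Q_{k+1}$ is tame
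with mean $\omega'Q_k+\beta_k$, where $\omega'\in\{\omega,1-\omega\}$ and $\beta_k\ge0$ are deterministic.
Put
\[
\zeta_0:=z_0,\qquad\zeta_{k+1}:=\big|\sqrt{Q_{k+1}}-\sqrt{\bE[Q_{k+1}\mid\cF_k]}\big| .
\]
Since $|\sqrt{\omega'x+\beta_k}-\sqrt{\omega'y+\beta_k}|\le\sqrt{\omega'}\,|\sqrt x-\sqrt y|$, we obtain
$z_{k+1}\le\sqrt\vartheta\,z_k+\zeta_{k+1}$. Thus
\[
\sum_{k<L}z_k^2\le(1-\sqrt\vartheta)^{-2}\sum_{k<L}\zeta_k^2 .
\]
By (\ref{T2}) and successive conditioning, $\bE\exp(\sum_{k<L}\zeta_k^2/8)\le3^L$. The terms from $Y^2$ are
treated in the same way.

H\"older's inequality now gives $\bE\exp(c|\bar X_t-Z_t|)\le C^L$ for every $t\in\mathcal T$. Summing over the
$2^L+1$ points of $\mathcal T$ and applying Jensen's inequality proves (\ref{grid}).

\paragraph{Part 4. Oscillation between grid points.}
On a cell of length $2^{-L}$, the increment of $X$ is the difference between the accumulated heights of
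arrivals and of departures. Each of these is a compound Poisson process with L\'evy measure $\mu\nu$, so
their means cancel. If $A$ is either one of them, centered and evaluated at the end of the cell, then
$\bE e^{\pm A}\le\exp(\mu v2^{-L})\le e^\mu$. By Doob's inequality, the supremum of the absolute value of the
centered process over the cell exceeds $s$ with probability at most $2e^{\mu-s}$. The largest oscillation of
$X$ over the $2^L$ cells therefore has mean at most $CL$.

The law of $Z$ depends on $\nu$ only through $v$. We can thus construct $X^\nu$ and $X^{\nu'}$ on one space,
coupled with the same vector $Z$. Combining (\ref{grid}) with the oscillation bound for both processes
completes the proof. \qed

\end{document}
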